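# The Stratum Order Decides Whether Distributed SGD Finds an Optimal Matrix Factorization

Claude

*Autonomous unpublished manuscript*

Distributed stochastic gradient descent (DSGD) cuts a matrix into $d\times d$ blocks and processes one "stratum" of $d$ non-conflicting blocks per synchronization round. Its convergence theory is asymptotic, does not give global optimality, and treats all orders of the strata alike. We show that, at a fixed step size, the order decides whether DSGD finds a good factorization. With shuffled strata and regularized squared loss, randomly initialized DSGD comes within any fixed $\varepsilon$ of the global optimum on every bounded $n\times n$ matrix. It needs $O(n\log n)$ observed entries and $O(\log^2 n)$ rounds, for any number of workers up to the expected number of observations per row. Passing the blocks around a ring takes $\Omega(d)$ rounds at best, and it can fail permanently. On the all-ones matrix, with probability tending to one, the ring never does appreciably better than predicting zero. For rank-two factorizations of generic low-rank matrices, it has stable traps, and we locate the step size at which they appear up to a constant factor.

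## 1. Introduction

Low-rank factorization of large, partially observed matrices is a basic tool in recommendation and text mining. The DSGD algorithm of Gemulla, Haas, Nijkamp, and Sismanis [1] is a standard way to distribute it. They proved that, with decreasing step sizes and a projection, DSGD approaches the limit points of a gradient flow when each stratum receives the right share of the steps. Three questions remain. Does DSGD find a global minimum? How many synchronization rounds does it need? And why can the order of the strata matter so much? In their experiments a cyclic order was clearly worse than a random one, although their theorem covers both.

Our answers start from a symmetry. Multiplying all factors by one orthogonal matrix does not change the loss, so a worker can fit its block in any orientation. The workers must agree on one orientation, and their only means of doing so is the sequence of pairings between row blocks and column blocks. If short runs of pairings form expanders, the workers agree quickly. If the pairings follow a ring, they may never agree.

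We prove the following.

1. A deterministic mixing condition on the training sequence makes SGD reach the global optimum, to within $\varepsilon$, from a constant-scale random start (Theorem 1). The matrix need not have low rank or a spectral gap. No projection, added noise, or fresh samples are used.
2. Shuffled strata satisfy this condition, which gives $O(\log^2n)$ rounds and linear speed-up (Theorem 2).
3. The ring needs $\Omega(d)$ rounds at any step size, and every schedule needs $\Omega(\log d)$ (Theorem 3).
4. On the all-ones matrix, the ring fails forever from the usual random start. At the same small step size, random strata succeed in $O(\log n)$ rounds (Theorem 4).
5. In rank two, the ring has stable traps for generic low-rank data and large, sparse blocks. Reordering the same $d$ strata removes them (Theorem 5).

Sec. 2 gives an example and reviews earlier work, and Sec. 3 fixes the setting. Sec. 4 treats mixing schedules and Sec. 5 treats the ring. Sec. 6 lists the limits of the results. Two lemmas are proved in the appendices.

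## 2. Example and Prior Work

Consider a rank-one factorization of the all-ones matrix with regularization weight $\lambda<1$. There are two optimal solutions: all factors equal $m=\sqrt{1-\lambda}$, or all equal $-m$. Suppose that row block $a$ meets column block $a+s$ in round $s$. The pairs then sit on a circle, with rows moving one way and columns the other. If one half of the circle has chosen $m$ and the other $-m$, the predictions have the block pattern

$$m^2\begin{pmatrix}+&-\\-&+\end{pmatrix}.$$

A factor changes sign as it passes from one half into the other. Almost every entry is therefore predicted well at the moment it is visited, yet half of all predictions have the wrong sign. We will show that the boundaries between such regions can stay in place forever.

Existing guarantees for SGD in matrix completion use a warm start [2], a modified algorithm with fresh samples [3], or a special regularizer together with a generic polynomial-time method for escaping saddle points [4]. Ma and Fattahi [5] treat full gradient descent from a small initialization on positive semidefinite matrices. Zhu et al. [6] prove asymptotic global optimality for a different distributed method. None of these results covers stratified training sequences. Block-cyclic sampling is known to slow convex SGD [7], but to our knowledge it was not known that a stratum order can trap DSGD on a loss without spurious local minima.

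Several of our ideas have antecedents. We compare two trajectories to show that the set stuck near a saddle is thin, following Jin et al. [8], who inject noise at each saddle. Here the only randomness used for escape is that of the starting point. The traps of Sec. 5.3 are analogues of twisted states of oscillators on a cycle [9, 10], which expanders are known to exclude [11]. The traps of Sec. 5.2 are a form of lattice pinning [12], a phenomenon that some lattice equations lack [13]. To establish it for all step sizes in our range, we adapt Ushiki's argument against saddle connections [14] to a birational map.

## 3. DSGD with a Fixed Step Size

### 3.1. Preliminaries

Let $V\in[-1,1]^{n\times n}$ with $n\ge2$. Fix a rank $r$ and a weight $\lambda>0$. The parameter $\theta$ consists of row factors $w_i\in\mathbb R^r$ and column factors $h_j\in\mathbb R^r$. The local loss is

$$\ell_{ij}(\theta)=\tfrac12(V_{ij}-w_i\cdot h_j)^2+\tfrac\lambda2\big(|w_i|^2+|h_j|^2\big).$$

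Up to a factor of two, this is the loss $L_{\rm NZL2}$ with which [1] compares selection schemes. A step at $(i,j)$ with step size $\eta$ makes the simultaneous updates

$$w_i\leftarrow w_i+\eta\big((V_{ij}-w_i\cdot h_j)h_j-\lambda w_i\big),\qquad h_j\leftarrow h_j+\eta\big((V_{ij}-w_i\cdot h_j)w_i-\lambda h_j\big).\tag{1}$$

The training set $Z$ contains each entry independently with probability $p$. We identify it with its indicator matrix. The *training loss* and the *full loss* are

$$L=\frac1{pn^2}\sum_{(i,j)\in Z}\ell_{ij},\qquad F=\frac1{n^2}\sum_{i,j}\ell_{ij},$$

and $F^*=\min F$. Unless stated otherwise, the coordinates of $\theta_0$ are independent and uniform on $[-\frac12,\frac12]$, as in [1]. The training sequence is always independent of $\theta_0$.

Assume that $d$ divides $n$. Rows and columns are each split at random into $d$ equal blocks, indexed by $\mathbb Z_d$. A *stratum* consists of the blocks $(a,\pi(a))$ for a permutation $\pi$. A *subepoch*, or round, processes each training point of one stratum once, in any order. An *epoch* is $d$ subepochs. We consider the following schedules, all independent of $Z$.

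- *Latin:* each epoch covers each block once.
- *Ring:* the Latin schedule $\pi_s(a)=a+s$ for $s=0,1,\dots$. This is the simplest instance of SEQ selection in [1].
- *Shuffled:* a Latin schedule in which the strata of each epoch appear in uniformly random order. The order may be redrawn or reused. This includes WOR selection in [1].
- *WR:* the permutations are independent and uniform.

The quantity

$$\tau=\eta pn/d$$

is the expected total step size that a row receives in one subepoch.

We use the norms $\|\theta\|^2=n^{-1}\sum_v|\theta_v|^2$ and $\|\theta\|_\infty=\max_v|\theta_v|$, where $v$ runs over the $2n$ factors. Gradients and Hessians refer to the first norm. Matrices carry the operator norm, $J$ is the all-ones matrix, and $\circ$ is the entrywise product. Fix $M$ with $M^2\ge\max(r,1/\lambda)$, and let $\mathcal B=\{\|\theta\|_\infty\le M\}$. On $\mathcal B$, the function $F$ and its first three derivatives are bounded uniformly in $n$ and $V$. Throughout, constants may depend on $r,\lambda,M$.

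### 3.2. Windows

A *window* is a finite sequence of training points.

**Definition 1.** *Let $\delta<1$. A window in which $(i,j)$ occurs $DA_{ij}$ times is $(\delta,D)$-mixing if the row and column sums of $A$ are at most $2$ and*

$$\|A-J/n\|\le\delta,\qquad\|(A-J/n)\circ V\|\le\delta.$$

Put $\gamma=\eta D$ and $F_A=n^{-1}\sum A_{ij}\ell_{ij}$, and let $\Psi$ be the composition of the steps in the window. The next lemma says that $\Psi$ acts like one gradient step, whatever the order inside the window.

**Lemma 1.** *For a $(\delta,D)$-mixing window and sufficiently small $\gamma$, every step preserves $\mathcal B$, and no factor moves by more than $C\gamma$ during the window. For $\theta,\theta'\in\mathcal B$,*

$$\|\Psi(\theta)-\theta+\gamma\nabla F(\theta)\|\le C\gamma(\gamma+\delta),\tag{2}$$

$$\|\Psi'(\theta)-I+\gamma\nabla^2F_A(\theta)\|\le C\gamma^2,\qquad\|\Psi'(\theta)-I\|\le\tfrac12,\tag{3}$$

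$$\|\Psi'(\theta)-\Psi'(\theta')\|\le\|\theta-\theta'\|_\infty,\qquad\|\Psi(\theta)-\Psi(\theta')\|_\infty\le2\|\theta-\theta'\|_\infty.\tag{4}$$

*Moreover, $F_A-F$ varies by at most $C\delta$ on $\mathcal B$.*

*Proof.* Since $A\ne0$, we have $D\ge\frac12$ and $\eta\le2\gamma$. As $(V_{ij}-x)x\le\frac14$ for all $x$, a step from $\mathcal B$ gives

$$|w_i^{\rm new}|^2\le(1-2\eta\lambda)|w_i|^2+\eta/2+C\eta^2\le M^2,$$

and likewise for $h_j$. Each factor is updated at most $2D$ times, so it moves by at most $C\gamma$. Hence $\Psi(\theta)=\theta-\gamma\nabla F_A(\theta)+O(\gamma^2)$.

Put $\Delta=A-J/n$. Each coordinate of $\nabla F_A-\nabla F$ at $w_i$ is a sum of boundedly many terms $x_i(\Delta y)_i$ or $((\Delta\circ V)y)_i$, where $x$ and $y$ have bounded entries. Columns are symmetric, so (2) follows. The same expansion proves the claim about $F_A-F$.

A step has Jacobian $I-\eta H$, where $H$ has at most four nonzero $r\times r$ blocks. These are bounded and Lipschitz in the two factors involved. Expand the product of the Jacobians, and replace each block by its norm. The terms of degree $k$ are then dominated entrywise by $(C\gamma Q)^k$, where

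$$Q=\begin{pmatrix}\operatorname{diag}(A\mathbf 1)&A\\A^{\rm T}&\operatorname{diag}(A^{\rm T}\mathbf 1)\end{pmatrix}$$

has norm at most $4$ on both $\ell^2$ and $\ell^\infty$. The terms of degree one sum to $-\gamma\nabla^2F_A(\theta)+O(\gamma^2)$. This gives (3), and shows that every partial composition is $2$-Lipschitz in $\|\cdot\|_\infty$. Replacing $\theta$ by $\theta'$ therefore changes the terms of degree $k$ by at most $k(C\gamma)^k\|\theta-\theta'\|_\infty$. Summing over $k$ gives (4). □

## 4. Mixing Schedules

### 4.1. Convergence to the Global Optimum

We replace the long-run averaging condition of [1] by a condition on short windows.

**Condition 1.** *The training sequence begins with $t^*$ consecutive $(\delta,D)$-mixing windows.*

**Condition 2.** *The step size satisfies $\gamma_0/2\le\eta D\le\gamma_0$.*

**Theorem 1.** *For every $\varepsilon>0$ there are $\delta,\gamma_0,K>0$, independent of $n$ and $V$, with the following property. Suppose that Conditions 1 and 2 hold, and let $\beta\in(0,1)$. With probability at least $1-\beta$ over $\theta_0$, we have $F\le F^*+\varepsilon$ at every step from the end of window $\lceil K\log(n/\beta)\rceil$ to the end of window $t^*$. If $t^*=\infty$, then from almost every starting point in $\mathcal B$ the bound holds at all sufficiently late steps.*

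The windows may reuse data and may be arbitrarily dependent. One cannot simply follow the gradient flow of $F$, because the error in (2) is of constant size, whereas the initial overlap with the solution is of order $n^{-1/2}$. We instead show directly that the SGD maps repel orbits from saddle points.

### 4.2. Escape from Saddle Points

The following facts about $F$ are proved in Appendix A.

**Lemma 2.** *The following hold uniformly in $n$ and $V$.*

*(a) For every $\varepsilon>0$ there is $g\in(0,1)$ with this property. Suppose that $\theta_0,\dots,\theta_T\in\mathcal B$ satisfy $F(\theta_0)\ge F^*+\varepsilon$, $\|\nabla F(\theta_t)\|\le g$, and $\|\theta_{t+1}-\theta_t\|\le g$. Then there is $a\ge2g$ such that every $\nabla^2F(\theta_t)$ has an eigenvalue below $-a-g$ and none in $[-a-g,-a+g]$.*

*(b) For every $\omega>0$ and all sufficiently small $\zeta'>0$, the $\zeta'$-neighborhood of $\{F(\theta):\theta\in\mathcal B,\ \|\nabla F(\theta)\|\le\zeta'\}$ has Lebesgue measure at most $\omega$.*

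In this subsection, $\theta_t$ is the state after $t$ windows and $\Psi_t$ is the map of the next window. An orbit *stalls* on $[s,s+T]$ if $F(\theta_s)\ge F^*+\varepsilon$ and $\|\nabla F(\theta_t)\|\le\zeta$ throughout that interval.

**Lemma 3.** *There is $\zeta\in(0,g]$ such that, for sufficiently small $\delta$ and $\gamma$ and for $s+T\le t^*$, the probability of stalling on $[s,s+T]$ is at most $C_\varepsilon\, n\,16^s(1+\gamma g)^{-T}$.*

*Proof.* Let $\xi$ be a sufficiently small multiple of $g^2$. Put $\zeta=g\xi/4$ and $\kappa=\xi/g$, and require $\sqrt\delta,\gamma\le\xi$. For a stalling orbit, take $a$ from Lemma 2(a). Let $P_t$ be the spectral projection of $\nabla^2F(\theta_t)$ for $(-\infty,-a)$. By the Davis–Kahan theorem, a small symmetric perturbation of norm $e$ moves this projection by $O(e/g)$. In particular, (2) gives $\|P_{t+1}-P_t\|\le C\kappa\gamma$.

*Step 1: the Jacobian of a window.* Let $\theta\in\mathcal B$ with $\|\theta-\theta_t\|\le\xi$. The Hessians of $F_A$ and $F$ at $\theta$ need not be close, but we show that their negative parts are.

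Write $\nabla^2F_A=N_A+K_A$, where $N_A$ is the block-diagonal part. Its block at $w_i$ is $\sum_jA_{ij}(h_jh_j^{\rm T}+\lambda I)\succeq0$, and similarly at $h_j$. The $(w_i,h_j)$ block of $K_A$ is

$$A_{ij}\big(h_jw_i^{\rm T}+(w_i\cdot h_j-V_{ij})I\big).$$

Write $\nabla^2F=N_0+K_0$ in the same way. Mixing gives $\|K_A-K_0\|\le C\delta$. It also shows that the squared norms of the blocks of $N_A-N_0$ sum to at most $C\delta^2n$. So at most $C\delta n$ of these blocks have norm above $\sqrt\delta$. Let $\Pi$ project onto the corresponding factors. The blocks of $K_0$ are $O(1/n)$, so $\|K_0\Pi\|\le C\sqrt\delta$. With $H^\circ=(I-\Pi)\nabla^2F(I-\Pi)$, we obtain

$$\nabla^2F=H^\circ+N_0\Pi+O(\sqrt\delta),\qquad\nabla^2F_A=H^\circ+N_A\Pi+O(\sqrt\delta).$$

The operators $H^\circ+N_0\Pi$ and $H^\circ+N_A\Pi$ have the same negative eigenvalues and eigenspaces. Hence $\nabla^2F_A(\theta)$ has no eigenvalue within $g/2$ of $-a$, and its projection for $(-\infty,-a)$ is within $C\kappa$ of $P_t$. An orthogonal map $I+O(\kappa)$ conjugates one projection to the other. By (3),

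$$\Psi_t'(\theta)=I-\gamma X+O(\kappa\gamma),\tag{5}$$

where $X$ is symmetric, has norm at most $C$, and commutes with $P_t$. Moreover, $X\preceq-a-g/2$ on the range of $P_t$, and $X\succeq-a+g/2$ on its kernel. These properties survive averaging over $\theta$.

*Step 2: two stalling orbits.* Let $\theta_t'$ be a second orbit that stalls on $[s,s+T]$. Put $v_t=\theta_t'-\theta_t$, $x_t=\|P_tv_t\|$, and $y_t=\|(I-P_t)v_t\|$. We claim that

$$\|v_s\|\le\xi\quad\Longrightarrow\quad x_s-y_s\le(1+\gamma g)^{-T}.\tag{6}$$

Suppose that $\|v_t\|\le\xi$ and $x_t\ge y_t$. Averaging (5) along the segment between the two states gives

$$x_{t+1}-y_{t+1}\ge(1+\gamma a)(x_t-y_t)+\gamma(g/2-C\kappa)(x_t+y_t)\ge(1+\gamma g)(x_t-y_t).$$

Since both orbits stall,

$$2\zeta\ge\|\nabla F(\theta_t')-\nabla F(\theta_t)\|\ge3gx_t-C\|v_t\|^2\ge g\|v_t\|.$$

Thus $\|v_t\|\le\xi/2$, and so $\|v_{t+1}\|\le\xi$. Induction up to time $s+T$ proves (6).

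*Step 3: volume.* Let $\Theta$ map $\theta_0$ to $\theta_s$. By (3) and (4), both $\Theta'$ and its inverse have norm at most $2^s$, and $\Theta'$ is $4^s$-Lipschitz with respect to $\|\cdot\|_\infty$. Divide the starting cube into cubes of side $b\asymp c_\varepsilon8^{-s}$, with $c_\varepsilon$ small.

In a cube that contains a stalling point, fix one such point $\theta^0$. Let $e$ be a unit eigenvector for the least eigenvalue of $\nabla^2F(\Theta(\theta^0))$, and put $u=\Theta'(\theta^0)^{-1}e$. Suppose that $\theta^1$ and $\theta^1+zu$ are stalling points in this cube. Their difference at time $s$ is $z(e+e')$ with $\|e'\|\le\frac1{10}$, and it has norm at most $\xi$.

The Hessians at $\Theta(\theta^0)$ and $\Theta(\theta^1)$ differ by at most $g/10$. So the projection $P_s$ of the orbit of $\theta^1$ satisfies $\|(I-P_s)e\|\le\frac1{10}$. It follows that $x_s-y_s\ge|z|/2$, and (6) gives $|z|\le2(1+\gamma g)^{-T}$.

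Every line parallel to $u$ therefore meets the stalling points of the cube in a set of Euclidean diameter at most $\sqrt n\,2^{s+1}(1+\gamma g)^{-T}$. The projection of the cube along $u$ has volume at most $\sqrt{2nr}\,b^{2nr-1}$. Fubini's theorem completes the proof. □

*Proof of Theorem 1.* By (2),

$$F(\theta_{t+1})\le F(\theta_t)-\gamma\|\nabla F(\theta_t)\|^2+C\gamma(\gamma+\delta).\tag{7}$$

The gradient changes by $O(\gamma)$ per window. So if its norm exceeds $\zeta$, it stays above $\zeta/2$ for $k_0=\lceil c_1\zeta/\gamma\rceil$ consecutive windows, where $c_1>0$ is a constant. Put $\omega=\min(\varepsilon,c_1\zeta^3/16)$. Take $\zeta'\le\zeta/2$ from Lemma 2(b), and let $\mathcal N$ be the neighborhood described there. Define

$$\phi(y)=\operatorname{Leb}\big([F^*,y]\setminus\mathcal N\big).$$

Choose $\gamma_0$ and $\delta$ to be small multiples of $\zeta'^2$. If $\|\nabla F(\theta_t)\|>\zeta'$, then by (7) the next window lowers $F$ by at least $\gamma\|\nabla F(\theta_t)\|^2/2$. Otherwise, the interval between $F(\theta_t)$ and $F(\theta_{t+1})$ lies in $\mathcal N$. Thus $\phi(F(\theta_t))$ never increases. Each time the gradient norm exceeds $\zeta$, the next $k_0$ windows lower $F$ by at least $2\omega$, and hence lower $\phi$ by at least $\omega$.

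Set $s_0=0$, $T_j=\lceil K_1(s_j+\log(n/\beta))\rceil$, and $s_{j+1}=s_j+T_j+k_0$. Fix an integer $j_0>\sup_{\mathcal B}F/\omega$. For large $K_1$, Lemma 3 shows that with probability at least $1-\beta$ the orbit stalls on none of the intervals $[s_j,s_j+T_j]$ with $j<j_0$.

By the choice of $j_0$, the gradient norm is at most $\zeta$ throughout one of these intervals. At its start we must then have $F<F^*+\varepsilon$. Since $\phi$ does not increase, $F\le F^*+\varepsilon+\omega+C\gamma\le F^*+3\varepsilon$ at all later steps. Also, $s_{j_0}\le K\log(n/\beta)$. Rescaling $\varepsilon$ proves the first claim.

The same proof applies to any starting cube contained in $\mathcal B$. Only the prefactor in Lemma 3 and the constants $K_1,K$ change. Letting $\beta\to0$ proves the second claim. □

### 4.3. Conditions for Stratum Selection

From now on, $\theta_s$ is the state after $s$ subepochs.

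**Theorem 2.** *For every $\varepsilon>0$ there are $c,K>0$ such that the following holds for all $n$, $d$, and $V$. Suppose that $pn\ge K\log n$, that $\eta\le c/\log n$, and that either*

*(i) the schedule is shuffled and $\tau\le c/\log n$, or*

*(ii) the schedule is Latin and $\tau\le c/d$.*

*Then, with probability at least $1-1/n$,*

$$F(\theta_s)\le F^*+\varepsilon\quad\text{and}\quad L(\theta_s)\le\min L+\varepsilon\qquad\text{whenever}\quad\frac{K\log n}\tau\le s\le\frac{n^5}\tau.$$

*The upper limit on $s$ can be dropped in case (ii), and in case (i) if the first epoch's schedule is reused.*

For $d\le pn$, case (i) allows $\tau=c/\log n$, so $O(\log^2n)$ rounds suffice. For large $d$ this is a small fraction of one epoch. At a fixed $\eta$, each worker performs $O(n\log n/(\eta d))$ steps in expectation. This is a linear speed-up over the range of $d$ covered.

*Proof.* We use two known inequalities for centered random $n\times n$ matrices.

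- A sum of at most $k$ terms, drawn without replacement from a centered family with norms at most $2$, has norm above $t$ with probability at most $4n\exp(-t^2/(16k))$ [15].
- A sum of independent terms of norm at most $b$, whose two variance matrices have norm at most $b$, has norm above $t\le1$ with probability at most $2n\exp(-t^2/(3b))$ [16].

Use windows of $k$ subepochs, where $k\tau\in[\gamma_0/2,\gamma_0]$. In case (ii), take $k$ to be a multiple of $d$. With $D=kpn/d$, Condition 2 holds. Let $S_{ij}$ count the visits of a window to the block containing $(i,j)$. Then $A=(S\circ Z)/D$ and $\mathbb E[A\mid S]=dS/(kn)$.

Let $Y\in\{J,V\}$, and let $B_s$ be $dY/n$ restricted to stratum $s$. We have $\|B_s\|\le1$, and the average of $B_s$ over an epoch is $Y/n$. Complete epochs therefore contribute nothing to

$$\mathbb E[A\mid S]\circ Y-Y/n=k^{-1}\sum_s(B_s-Y/n).$$

In case (ii), the sum vanishes. In case (i), at most two partial epochs remain, and $k\ge\gamma_0\log n/(2c)$. For small $c$, the first inequality bounds the norm of this expression by $\delta/2$, except with probability $n^{-10}$.

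Now condition on $S$. Since $S_{ij}\le k/d+2$, the second inequality applies to $(A-\mathbb E[A\mid S])\circ Y$ with

$$b=\frac1{pn}+\frac2D\le\frac{1/K+4c/\gamma_0}{\log n}.$$

It gives the bound $\delta/2$, except with probability $n^{-10}$. Its scalar version bounds the row and column sums by $2$ in the same way. A union bound over $O(n^5)$ windows gives Condition 1. In the cases with no upper limit on $s$, only $d$ or fewer matrices $A$ occur. Theorem 1 with $\beta=n^{-2}$ now gives the bound on $F$.

Finally, $L=F_A$ for $A=Z/(pn)$, and the same estimate shows that this $A$ is mixing. At a stationary point of $L$, taking the inner product of the equation for $w_i$ with $w_i$ gives $|w_i|^2\le1/(4\lambda)$ for each nonempty row. The same holds for columns. So $L$ has a minimizer in $\mathcal B$, and Lemma 1 gives $L(\theta_s)-\min L\le F(\theta_s)-F^*+C\delta$. Decreasing $\varepsilon$ and $\delta$ at the outset completes the proof. □

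## 5. The Ring Schedule

Case (ii) of Theorem 2 covers the ring, but only with step sizes so small that it takes order $d\log n$ rounds. We now show that this restriction is real.

### 5.1. A Lower Bound on Rounds

**Theorem 3.** *For every $V$ and $r$, and all step sizes fixed in advance, the ring satisfies $\mathbb EF(\theta_s)\ge F(0)-s/d$. Every schedule satisfies $\mathbb EF(\theta_s)\ge F(0)-4^s/d$.*

Thus the ring needs $\Omega(d)$ rounds to improve on the zero model by a constant in expectation. The bound $O(\log^2n)$ above is within one logarithm of optimal when $d=n^{\Omega(1)}$.

*Proof.* Condition on the training sequence. The update (1) is odd, so every factor has mean zero. If $w_i$ and $h_j$ depend on disjoint sets of initial factors, then $\mathbb E[w_i\cdot h_j]=0$ and $\mathbb E\ell_{ij}\ge\ell_{ij}(0)$. For any other pair, $\mathbb E\ell_{ij}\ge\ell_{ij}(0)-\frac12$.

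By induction, after $s\ge1$ ring rounds, row block $a$ depends only on blocks with indices in $[a,a+s-1]$. Column block $b$ depends only on those in $[b-s+1,b]$. These intervals meet for at most a fraction $2s/d$ of the pairs. Under any schedule, a block depends on at most $2^s$ blocks and influences at most $2^s$, so the fraction is at most $4^s/d$. □

### 5.2. A Simple Case

We return to the example of Sec. 2, with one entry per block.

**Theorem 4.** *Let $V=J$, $p=1$, $r=1$, $d=n$, and $\frac12<\lambda\le\frac34$, so that $F^*=F(0)-(1-\lambda)^2/2$. Fix $\varepsilon>0$. Each of the following holds with probability tending to one as $n\to\infty$.*

*(a) For any fixed $\eta\in(0,\frac12]$, the ring satisfies $F(\theta_s)\ge F(0)-\varepsilon$ for all $s\ge0$.*

*(b) For any fixed, sufficiently small $\eta$, WR selection satisfies $F(\theta_s)\le F^*+\varepsilon$ for all $s$ with $K_\varepsilon\eta^{-1}\log n\le s\le\sqrt n$.*

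Put $m=\sqrt{1-\lambda}$, $\alpha=1-\eta\lambda$, and

$$f(w,h)=(\alpha-\eta h^2)w+\eta h.$$

Place the pair (row $a$, column $a+s$) at site $x=2a+s\in\mathbb Z_{2n}$. The ring becomes the lattice system

$$w_{s+1}(x+1)=f(w_s(x),h_s(x)),\qquad h_{s+1}(x-1)=f(h_s(x),w_s(x)),\tag{8}$$

where $x\equiv s\pmod2$. The function $f$ is strictly increasing in both arguments when they lie in $I_0=(-2^{-1/2},2^{-1/2})$. Since $f(\pm m,\pm m)=\pm m$ and $\frac12\le m<2^{-1/2}$, all values stay in $[-m,m]$.

**Definition 2.** *A barrier is a pair of functions $w,h:\mathbb Z\to I_0$ such that, for all $x$,*

$$w(x+1)\le f(w(x),h(x)),\qquad h(x-1)\le f(h(x),w(x)).\tag{9}$$

By monotonicity, a solution of (8) that lies above a barrier stays above it. The next lemma says that a wide positive region survives in any surroundings. It is proved in Appendix B.

**Lemma 4.** *For every $\eta\in(0,\frac12]$ there are $\varepsilon_1>0$ and a barrier that is at most $m-\varepsilon_1$ everywhere, equals $-m-\varepsilon_1$ outside a finite set, and is positive at site $0$.*

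*Proof of Theorem 4.* (a) The iteration $u\mapsto f(u,u)$ from $\frac14$ increases to $m$, so it exceeds $m-\varepsilon_1$ at some even time $s_0$. Cut the ring into cells of a fixed even length, each with an even central site. Call a cell a *seed* if all its initial values are at least $\frac14$. Cells are seeds independently, with some probability $q_0>0$.

Information travels one site per round. So if cells are long enough, the center of a seed is positive up to time $s_0$, and at time $s_0$ the solution lies above the barrier centered there. The center then stays positive forever, whatever values in $[-m,m]$ occur outside the cell.

Group the cells into segments of $k^2$ cells, ignoring a bounded remainder. For each segment, run (8) with all outside sites held at $-m$. Let $G_s$ be the average of $w_s$ over the occupied sites of the segment. This is a lower bound for the true average there. It is also a nondecreasing function of the segment's own initial data. We claim that

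$$\liminf_{k\to\infty}\ \inf_s\mathbb EG_s\ge0.\tag{10}$$

Choose one of the first $k$ cells and one of the last $k$ cells uniformly, and condition both to be seeds. The density of the new law is a product of two independent variables distributed as ${\rm Bin}(k,q_0)/(kq_0)$. So the law changes by $o(1)$ in total variation.

Under the new law, the solution between the two centers dominates a comparison process. In that process, the centers are held at $0$, and the initial values in the two chosen cells are replaced by $0$. It is an odd function of symmetric data, so it has mean zero at all times. The sites not between the centers form a fraction $O(1/k)$ of the segment. This proves (10).

To control all times at once, fix a large $k$ and round the initial data down to a grid of mesh $1/N$. Since $G_s$ is monotone and $|G_s|\le1$, rounding one coordinate lowers its mean by at most $2/N$, uniformly in $s$. The rounded data of the segments are independent and identically distributed on a finite set. Their empirical distribution therefore converges in total variation, in probability.

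Taking $k$, then $N$, then $n$ large, we find that the mean row factor $\bar w_s$ satisfies $\inf_s\bar w_s\ge-\varepsilon$ with probability tending to one. By sign symmetry, the same holds for $\sup_s\bar w_s\le\varepsilon$. Finally, $F(\theta_s)\ge F(0)-\bar w_s\bar h_s$, and $|\bar h_s|\le1$.

(b) Take an even $k$ with $k\eta\in[\gamma_0/2,\gamma_0]$. A window of $k$ rounds has $A=k^{-1}\sum_tP_t$, where the $P_t$ are independent uniform permutation matrices. Split the pairs $\{t,t'\}$ into $k-1$ perfect matchings. For each matching, $\sum(P_t^{\rm T}P_{t'}+P_{t'}^{\rm T}P_t)$ is the adjacency matrix of a random $k$-regular graph in the permutation model.

For fixed large $k$, Friedman's theorem [17, Th. 1.1] bounds the norm of this matrix on $\mathbf 1^\perp$ by $3\sqrt k$, except with probability $O(1/n)$. Hence $\|A-J/n\|^2\le4k^{-1/2}$, which is at most $\delta^2$ for small $\eta$. A union bound over $\sqrt n$ windows and Theorem 1 finish the proof. □

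### 5.3. Large Blocks and General Data

In rank two, a second kind of trap appears. The orientation of the factors can make one full turn around the ring, and DSGD cannot unwind it.

Let $V_{ij}=u_i^{\rm T}\Sigma v_j$, where $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_\rho>0)$ and $\rho\ge2$. Set $\sigma_i=0$ for $i>\rho$. Assume that

$$\frac1n\sum_iu_iu_i^{\rm T}=\frac1n\sum_jv_jv_j^{\rm T}=I,\qquad|u_i|,|v_j|\le\mu,\qquad\sigma_2>\max(\lambda,\sigma_3).$$

Each block is stored in a uniformly random order and scanned in that order. Constants in this subsection, including $M$, may depend on $\Sigma$ and $\mu$.

**Theorem 5.** *Let $r=2$. There are $c,K>0$ such that, if $K/d\le\tau\le1$ and $pn\ge d^{26}\log n$, the following holds with probability at least $1-1/n$. There is a nonempty open set of starting points in $\mathcal B$ from which the ring satisfies $F(\theta_s)\ge F(0)+c$ for all $s\ge0$.*

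The exponent $26$ has not been optimized. The threshold on $\tau$ is sharp up to a constant: for $\tau\le c/d$, Theorem 1 and the proof of Theorem 2 show that, with high probability, the trapped points of $\mathcal B$ form a null set.

The trap is caused by the order alone. For example, take $p=1$, $n=d^{27}$, and $\tau=c/\log n$, with $d$ large. The ring has an open set of trapped starting points. If its $d$ strata are shuffled once and then repeated, then with high probability almost every starting point in $\mathcal B$ leads to within $\varepsilon$ of the optimum.

*Proof.* *Step 1: reduction to a model.* Put $n'=n/d$. Let $U_a$ have as rows the vectors $u_i$ of block $a$, and let $G_a=U_a^{\rm T}U_a/n'$. By Hoeffding's inequality for sampling without replacement, $G_a=I+O(d^{-8})$ for all $a$. The same holds for the column blocks, and the total failure probability is at most $1/(2n)$.

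Extend the columns of $U_aG_a^{-1/2}/\sqrt{n'}$ to an orthonormal basis. Let $X_a$ be the $n'\times2$ matrix of row factors of block $a$, divided by $\sqrt{n'}$ and written in this basis. Define $Y_b$ likewise for columns. Up to a constant, the full loss of every block is

$$\mathcal F(X,Y)=-\langle\Sigma,XY^{\rm T}\rangle+\tfrac12\|XY^{\rm T}\|_{\rm F}^2+\tfrac\lambda2\big(\|X\|_{\rm F}^2+\|Y\|_{\rm F}^2\big),\tag{11}$$

with an error $O(d^{-8})$ in $\Sigma$. Here $\Sigma$ is padded with zeros.

Generate the stored order by independent uniform time stamps, and cut each block into $d^8$ equal time slices. Each slice is a Bernoulli sample with $D=pn/d^9\ge d^{17}\log n$ expected points per row. By the second inequality in the proof of Theorem 2, all slices are $(d^{-8},D)$-mixing within their blocks, except with probability $1/(2n)$.

Apply (2) to each slice, with $\gamma=\tau d^{-8}$. By Gronwall's inequality, processing a block agrees with the time-$\tau$ gradient flow $\Phi_\tau$ of $\mathcal F$, up to an error $O(d^{-8})$. We first study the model in which this error is absent.

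*Step 2: a twisted solution.* Let $S=\operatorname{diag}(\sigma_1-\lambda,\sigma_2-\lambda)$. Let $x^*=(X^*,X^*)$, where $X^*$ has top block $S^{1/2}$ and is zero elsewhere. This is a critical point of $\mathcal F$. For a perturbation $(P,Q)$ with top blocks $P_1,Q_1$, its Hessian $H$ has quadratic form

$$\|P_1S^{1/2}+S^{1/2}Q_1^{\rm T}\|_{\rm F}^2+\lambda\|P_1-Q_1\|_{\rm F}^2+\sum_{i\ge3}\sum_{j\le2}\big(\sigma_j(P_{ij}^2+Q_{ij}^2)-2\sigma_iP_{ij}Q_{ij}\big).$$

Let $R(\varphi)$ be rotation by $\varphi$, acting on the right. Then $H\succeq0$, its kernel is spanned by $e^*=x^*R'(0)$, and its other eigenvalues are at least a positive constant.

Put $k=2\pi/(\tau d)\le2\pi/K$. Writing $\Phi_\tau(x)=(X',Y')$, define

$$\Gamma(x)=\big(X',\,Y'R(\tau k)\big)R(-\tau\omega).$$

The function $(\Gamma(x)-x)/\tau$ is smooth in $(x,\omega,k,\tau)$, including at $\tau=0$. It vanishes when $(x,\omega,k)=(x^*,0,0)$. There its derivative in $x$ is $(e^{-\tau H}-I)/\tau$, and its derivative in $\omega$ is $-e^*$. Apply the implicit function theorem on the invariant subspace of the top two rows, with $x-x^*\perp e^*$. For large $K$ we obtain $\bar x=x^*+O(k)$ and $\omega=O(k)$ with $\Gamma(\bar x)=\bar x$, uniformly in $\tau\le1$.

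Before round $s$, write

$$(X_a,Y_{a+s})=y_aR(2\pi a/d+s\tau\omega).$$

In these coordinates, a model round applies $\Gamma$ to every $y_a$ and then moves each $Y$ component from index $a+1$ to index $a$. This map commutes with common rotations and fixes $\bar{\mathbf x}=(\bar x,\dots,\bar x)$.

*Step 3: linear stability.* The derivative $\Lambda=\Gamma'(\bar x)=e^{-\tau H}+O(\tau k)$ fixes $e=\bar xR'(0)$. By the spectral gap of $H$, its transpose fixes a vector $e^\sharp=e+O(k)$. Both components $e_X,e_Y$ of $e$ are bounded away from zero. So there is a symmetric operator $\mathcal G=\operatorname{diag}(\mathcal G_X,\mathcal G_Y)=I+O(k)$ with $\mathcal Ge=e^\sharp$. We use the inner product defined by $\mathcal G$, summed over $a$, and write $|\cdot|$ for its norm.

Because $\mathcal G$ is block diagonal, the shift of the $Y$ components is an isometry. The map $\Lambda$ preserves $e^\perp$. On that subspace,

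$$|\Lambda v|^2\le(1-c\tau+C\tau k)|v|^2\le(1-c\tau/2)|v|^2.$$

Let $\mathcal L$ be the linearized round. Write $v_a=t_ae+v_a^\perp$, assume that $\sum_at_a=0$, and put $\nu(v)^2=\sum_a|v_a^\perp|^2$. Then $|\mathcal Lv|^2\le|v|^2-c\tau\nu(v)^2$.

Up to a remainder of total norm at most $\nu(v)$, we have $(\mathcal Lv)_a=(t_ae_X,t_{a+1}e_Y)$. This vector is at distance at least $c|t_a-t_{a+1}|$ from $\mathbb Re$. The Poincaré inequality on the cycle gives

$$\nu(v)+\nu(\mathcal Lv)\ge c\Big(\sum_a(t_a-t_{a+1})^2\Big)^{1/2}\ge\frac cd\Big(\sum_at_a^2\Big)^{1/2}.$$

For large $K$, it follows that $|\mathcal L^2v|\le(1-c\tau/d^2)|v|\le(1-d^{-3})|v|$.

*Step 4: the trap.* Let $\Delta_s=\min_\varphi|yR(\varphi)-\bar{\mathbf x}|$, where $y$ is the state before round $s$. After the minimizing rotation, write $y=\bar{\mathbf x}+t(e,\dots,e)+v$, with $v$ as in Step 3. Two model rounds followed by the rotation $R(-t)$ give $\bar{\mathbf x}+\mathcal L^2v+O(\Delta_s^2)$. Restoring the errors from Step 1, we obtain for DSGD itself

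$$\Delta_{s+2}\le(1-d^{-3})\Delta_s+C\Delta_s^2+Cd^{-15/2}.$$

Since $d\ge K$, the bound $\Delta_s<d^{-4}$ passes from $s$ to $s+2$. At the intermediate round, $\Delta_{s+1}\le Cd^{-4}$. The state $\bar{\mathbf x}$ has bounded factors, so for large $M$ it lies in the interior of $\mathcal B$. Thus $\Delta_0<d^{-4}$ defines a nonempty open subset of that interior.

From such a start, $n^{-1}\sum_iu_iw_i^{\rm T}=O(d^{-4})$ after every round, because $\sum_aR(2\pi a/d)=0$. Also, $\|\theta_s\|^2\ge\operatorname{tr}S$. Hence

$$F(\theta_s)-F(0)\ge-Cd^{-4}+\tfrac\lambda2\operatorname{tr}S\ge c.\qquad\square$$

## 6. Conclusions

Visiting every stratum equally often does not suffice for DSGD at a fixed step size. Schedules whose short windows are expanders reach the global optimum to any fixed accuracy, and shuffling achieves this in polylogarithmically many rounds. The ring needs a number of rounds linear in the number of workers, and with larger steps it can fail permanently. This is consistent with [1], whose theorem assumes vanishing step sizes. It gives a mechanism for the gap seen in their experiments, although we have not shown that it caused that particular gap.

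The results have limits. The positive theorems concern square matrices and $\lambda>0$. Their constants come from a compactness argument, so we give no explicit dependence on $r$, $\lambda$, or $\varepsilon$. The lower bound on rounds holds in every rank, but permanent failure is proved only in ranks one and two, and from a random start only in the setting of Theorem 4. Stable traps in higher ranks and the effect of adaptive step sizes remain open.

## A. The Landscape of the Full Loss

We prove Lemma 2. The description of the critical points is of the classical kind found in [18]. What we need in addition is uniformity in $n$ and $V$.

Divide the factor matrices by $\sqrt n$ and write them in the singular bases of $V/n$. Then $F-F(0)$ is the function (11), with $\sigma_1\ge\sigma_2\ge\dots\ge0$ and $\sum\sigma_i^2\le1$. Pad with zeros and regard it as a function $\mathcal F_\sigma$ on $(\ell^2)^{2r}$. Padding preserves gradients and adds only positive Hessian eigenvalues. Since $\sigma_i\le i^{-1/2}$, the set of all such sequences $\sigma$, including infinite ones, is compact in $\ell^\infty$.

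Fix $\sigma$ in this set. The critical points satisfy

$$X(Y^{\rm T}Y+\lambda I)=\Sigma Y,\qquad Y(X^{\rm T}X+\lambda I)=\Sigma X.\tag{12}$$

Computing $X^{\rm T}\Sigma Y$ from each equation gives $X^{\rm T}X=Y^{\rm T}Y$. Rotate so that this matrix is $\operatorname{diag}(s_1\ge\dots\ge s_r)$. Subtracting the equations gives $X=Y$. Each nonzero column is then an eigenvector of $\Sigma$ with eigenvalue $s_j+\lambda$, and the critical value is $-\frac12\sum s_j^2$. In particular,

$$F^*-F(0)=-\tfrac12\sum_{j\le r}(\sigma_j-\lambda)_+^2$$

in finite dimensions, and this expression is continuous in $\sigma$.

Call $(s_1,\dots,s_r)$ the *type* of the critical point. There are finitely many types, and their sets of critical points are compact and disjoint. Points of one type are related by linear isometries that preserve $\mathcal F_\sigma$, so they share a Hessian spectrum.

Suppose that a type is not optimal. Then, for some $j$, there is a unit eigenvector $u$ of $\Sigma$ that is orthogonal to all columns and has eigenvalue $\sigma'>s_j+\lambda$. Perturbing column $j$ of both $X$ and $Y$ by $u$ gives the Hessian form $2(s_j+\lambda-\sigma')<0$. The Hessian is the sum of an operator $\succeq\lambda$ and a compact operator, so its negative spectrum is finite. We can therefore choose $a>0$ such that $-a$ lies outside the spectrum and above the least eigenvalue.

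Finally, suppose that a bounded sequence has gradients tending to zero. Then (12) holds up to $o(1)$. Since $\Sigma$ is compact and $\lambda>0$, a subsequence converges to a critical point.

Now suppose that (a) fails for a sequence $g\to0$. Pass to a subsequence along which the singular values converge to some $\sigma$. The functions then converge to $\mathcal F_\sigma$ in $C^2$, uniformly on bounded sets. So the offending chains approach the critical set of $\mathcal F_\sigma$ uniformly. Their steps tend to zero, so eventually each chain stays near a single type. That type is not optimal, because $F(\theta_0)\ge F^*+\varepsilon$. Its number $a$ satisfies (a) for all small $g$, a contradiction.

If (b) fails for a sequence $\zeta'\to0$, the same argument applies. After subtracting $F(0)$, the sets in question lie within $o(1)$ of the finitely many critical values of $\mathcal F_\sigma$. Their measures tend to zero, again a contradiction. □

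## B. Construction of the Barrier

We prove Lemma 4. A *front* is a barrier with values in $[-m,m]$ that tends to $-(m,m)$ at $-\infty$ and to $(m,m)$ at $+\infty$. It is *strict* if at least one inequality in (9) is strict. We use two elementary facts. The solutions of $w=f(w,h)$, $h=f(h,w)$ in $[-m,m]^2$ are $0$ and $\pm(m,m)$. At the last two, $f_w+f_h=1-2\eta m^2<1$.

**A strict front suffices.** Given a strict inequality, raise its left side by half the slack. It stays strict, and both inequalities whose right sides involve the raised value become strict. Repeating this makes all inequalities strict on any given finite interval. Choose the interval so that outside it the front is close to $\pm(m,m)$.

Now subtract a small $\varepsilon_1$ from all values. Inside the interval, the inequalities stay strict. Outside, each gains slack at least $c\varepsilon_1$, because $f_w+f_h<1$ there. The slack is now uniform, so we may replace the two far tails by their limits $-m-\varepsilon_1$ and $m-\varepsilon_1$. The reflection $(w,h)(x)\mapsto(h,w)(-x)$ preserves barriers. Gluing a translate of our barrier to its reflection along the upper plateau gives Lemma 4.

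**Stationary profiles.** Equality in (9) defines a map $\mathcal M(w,h)=(w',h')$ by

$$w'=f(w,h),\qquad h=f(h',w').$$

It is birational, because $f$ is affine in its first argument. At each of the three fixed points, its eigenvalues $q,1/q$ satisfy $(q-f_w)(1/q-f_w)=f_h^2$. At $\pm(m,m)$, we have $q>1$, and the eigenvectors can be taken positive. At $0$, the eigenvalues are nonreal and of modulus one, since $\lambda<1$.

The unstable manifold of $-(m,m)$ has a real-analytic Poincaré parametrization $U$ with

$$U(qz)=\mathcal M(U(z)),\qquad U(0)=-(m,m),\qquad U'(0)>0.$$

This equation extends $U$ to a meromorphic map on $\mathbb C$. For $z>0$, the profile $(w,h)(x)=U(q^xz)$ is nondecreasing and lies in $[-m,m]^2$ for very negative $x$. Suppose that this holds up to $x_0$ and fails at $x_0+1$. By monotonicity of $f$, the value $\bar w=w(x_0+1)$ lies in $[w(x_0),m]$. Two cases remain.

- *$h(x_0+1)>m$.* Replace this value by $m$, and all later pairs by $(m,m)$. The reverse inequalities of (9) hold, one of them strictly. The map $(w,h)(x)\mapsto-(h,w)(-x)$ produces a strict front.
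- *$h(x_0+1)<\bar h$, where $\bar h=h(x_0)$.* Then $\bar h<f(\bar h,\bar w)$ and $\bar w\le f(\bar w,\bar h)$. Adding these gives $(\bar w+\bar h)(m^2-\bar w\bar h)>0$, so $\bar w+\bar h>0$. For $x\ge x_0$, redefine $w(x+1)=f(w(x),h(x))$ and $h(x+1)=f(h(x),w(x+1))$. The new profile is nondecreasing and satisfies (9), strictly for $h(x_0)$. Its limit is a fixed point with positive coordinate sum, so it is a strict front.

Assume, for a contradiction, that no strict front exists. Then every profile $U(q^xz)$ with $z>0$ increases to $0$ or to $(m,m)$. If the limit were $0$, normalizing the profile would yield a nonzero vector whose forward orbit under $\mathcal M'(0)$ stays in the negative quadrant. This is impossible, because $\mathcal M'(0)$ is conjugate to a nontrivial rotation. By Dini's theorem, $U(z)\to(m,m)$ as $z\to+\infty$.

**The parametrization would be rational.** Write $U(z)=(w(z),h(z))$ and $\tilde U=-(h,w)$. By symmetry, $\tilde U$ parametrizes the stable manifold of $(m,m)$, with $\mathcal M(\tilde U(z))=\tilde U(z/q)$. So for large $z>0$ we have $U=\tilde U\circ\psi$, where $\psi$ is real analytic, nonconstant, and satisfies $\psi(qz)=\psi(z)/q$.

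Outside a countable set, $U(z)$ determines every $U(z/q^k)$ through $\mathcal M^{-1}$. Since $U$ is injective near $0$, it is injective outside a countable set. The same holds for $\tilde U$.

Glue two copies of $\mathbb C$ by identifying $z$ with $\varphi(z)$ whenever $U=\tilde U\circ\varphi$ near $z$ for a biholomorphic germ $\varphi$. By the injectivity just proved, this identification is a single biholomorphism between nonempty open sets.

Its graph is closed. Indeed, at a limit point of the graph, the images of $U$ and $\tilde U$ in $\mathbb P^1\times\mathbb P^1$ are irreducible curve germs with a non-isolated intersection. They therefore coincide. Both maps are normalizations of this germ, so they differ by a biholomorphism.

The glued space is thus a connected Riemann surface that contains $\mathbb C$. By uniformization, it is $\mathbb C$ or the sphere, and each copy omits at most one point. The identification is then injective and holomorphic on $\mathbb C$ minus at most one point, so it is a Möbius map. It extends $\psi$, and the equation $\psi(qz)=\psi(z)/q$ forces $\psi(z)=c/z$. Hence $U(z)=\tilde U(c/z)$ is holomorphic at infinity. So $U$ is rational and nonconstant, and it has a finite, nonempty set of poles.

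**No rational solution exists.** The functional equations are

$$w(qz)=(\alpha-\eta h(z)^2)w(z)+\eta h(z),\qquad h(z/q)=(\alpha-\eta w(z)^2)h(z)+\eta w(z).$$

Call $z\ne0$ *bad* if $h$ has a pole at $z$ whose order exceeds that of any pole of $w$ at $qz$. If $z$ is bad, the first equation gives $w(z)=0$. Since $\alpha\ne0$, the second gives $h$ a pole at $z/q$, so $z/q$ is bad as well. One bad point therefore produces infinitely many poles.

Let $z_0$ be a pole of $U$ of largest modulus, so that $w(qz_0)$ is finite. If $h$ has a pole at $z_0$, then $z_0$ is bad. Otherwise $w$ has a pole there, of some order $j$, and the first equation forces $\eta h(z_0)^2=\alpha$. The second then gives $h$ a pole of order $2j$ at $z_0/q$, so $z_0/q$ is bad. In both cases $U$ has infinitely many poles, a contradiction. A strict front therefore exists, and Lemma 4 follows. □
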